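# Freezing of the Weighted Kaplan–Meier Method for Dynamic Treatment Regimes with Many Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. (2022) estimate an optimal dynamic treatment regime by maximizing a Kaplan–Meier estimator whose weights are products over stages. We determine how many stages this approach can support. The number of stages is proportional to the logarithm of the sample size, propensities are known, and censoring is independent. Covariates and treatments form a Markov chain with densities bounded above and below, and the one-stage weights are bounded.

For a fixed rule, the estimator is consistent up to an explicit freezing time. Suppose that the hazard depends on the current state, the log-weights are non-lattice, and the weighted risk set remains exponentially large. We prove that the estimator then converges beyond the freezing time to a random survival curve with stable-beta jumps. If hazards may depend on the whole history, no estimator is uniformly consistent beyond that time.

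We also study bounded linear angle-based rules with bounded continuous covariates. With a parameter common to all stages and current-state hazards, the search judges each regime by its survival at its own freezing time. It can select a worst regime although the population objective selects the best. With stage-specific parameters and independent, identically distributed stages, we find the exact sample-size exponent for uniform consistency. It is strictly larger than the optimal exponent, which capped weights attain.

## 1 Introduction

Patients with chronic diseases have their treatment reviewed many times. A dynamic treatment regime (DTR) gives a decision rule for each review, and a natural goal is to maximize the probability of surviving to a target time. Jiang et al. (2017) pursued this goal for one or two decisions by maximizing a weighted Kaplan–Meier (KM) estimator. Xue et al. (2022) extended the approach to multiple stages and treatments. They update the weights at every stage and smooth them through the angle-based coding of Zhang and Liu (2014).

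The existing theory treats the number of decisions as fixed. This includes the work of Laha et al. (2024, 2025) on Fisher consistency of surrogate objectives. Two difficulties arise when that number grows. The first is that a few patients may carry almost all of the weight in a large risk set. The second is that a search over regimes may exploit those patients.

The first difficulty is familiar in importance sampling. Chatterjee and Diaconis (2018) showed that, when the log-weight concentrates, the required sample size is roughly the exponential of a Kullback–Leibler divergence. Below that size, sums of random products have stable limits (Ben Arous et al., 2005; Cranston and Molchanov, 2005). The normalized weights then follow a Poisson–Dirichlet law, as in the random energy model (Derrida, 1981; Pitman and Yor, 1997). Suárez et al. (2012) applied this model to free-energy estimation, and Concetti and Franchini (2026) give a recent universality result. For the second difficulty, Swaminathan and Joachims (2015) proposed self-normalization as a protection against overfitting the weights.

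These results concern a single weighted sum or ratio. The KM estimator multiplies a growing number of dependent ratios, and both the weights and the risk set change from one ratio to the next. In this paper, we find its limit law and the behavior of its maximizer. We work throughout with the Markov model of Section 2.

There are three main contributions. First, for current-state hazards and non-lattice weights, we identify the limit of the whole KM curve. After the Chatterjee–Diaconis threshold, the dominant patients are continually replaced, and the limit is a neutral-to-the-right process. To our knowledge this limit is new. A minimax bound over history-dependent hazards shows that no estimator can move the threshold.

Second, for bounded linear rules shared by all stages, we find what the search asymptotically maximizes. Deaths after a regime's freezing time have no effect on this criterion. For every $c>0$, this gives an example with about $c\log n$ stages in which the population maximizer is optimal and the sample maximizer has regret as close to one as desired.

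Third, for stage-specific rules and $M$ independent, identically distributed stages, we compute constants $\gamma>\kappa^*$ with the following meaning. The KM objective becomes uniformly consistent at $\log n=\gamma M$. The best possible threshold is $\log n=\kappa^*M$, and capping the weights attains it. The ratio $\gamma/\kappa^*$ can be arbitrarily large.

Section 2 introduces the model, and Section 3 constructs the limiting curve. Section 4 states the main theorems. Section 5 treats stage-specific rules and capped weights. Section 6 gives two examples, and Section 7 concludes. The proofs are in the supplementary material.

## 2 Background and notations

We observe $n$ independent, identically distributed patients over $M$ stages, and stage $s$ corresponds to time $s/M$. Limits are taken as $M\to\infty$ with
$$\log n=\rho M+o(\sqrt M),\qquad 0<\rho<\infty .$$

Let $Z_s=(X_s,A_s)$ contain the covariates $X_s\in\mathbb R^d$ and the treatment $A_s\in\{1,\dots,K\}$. Given the past and $X_s=x$, treatment $a$ is assigned with known probability $p(a\mid x)$. We define $Z_1,\dots,Z_M$ for every patient, although they are observed only while the patient is at risk.

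The stage of death $T$ satisfies
$$P(T=s\mid T\ge s,Z_1,\dots,Z_M)=h_s/M,\qquad h_s=h_s(Z_1,\dots,Z_s)\in[0,B].$$
The censoring stage $T_C\ge1$ is independent of everything else. Put $G_s=P(T_C\ge s)$, $R_s=\mathbf 1(T\wedge T_C\ge s)$ and $D_s=R_s\mathbf 1(T=s)$.

For a one-stage weight $\xi(z)\ge0$, let $W_s=\prod_{j\le s}\xi(Z_j)$. With the convention $0/0=0$, the weighted KM estimator is
$$\widehat S(t)=\prod_{s\le tM}\Big(1-\sum_{i=1}^n w_{is}D_{is}\Big),\qquad w_{is}=\frac{W_{is}R_{is}}{\sum_{j=1}^n W_{js}R_{js}}. \tag{2.1}$$
Its population version is
$$S_M(t)=\prod_{s\le tM}\Big(1-\frac{\lambda_{M,s}}M\Big),\qquad \lambda_{M,s}=\frac{E(W_sR_sh_s)}{E(W_sR_s)}.$$

For rules based on the current covariates, the two weights of Xue et al. (2022) are
$$\xi(x,a)=\frac{\mathbf 1\{a=\mathcal D(x)\}}{p(a\mid x)}\qquad\text{and}\qquad \xi_\theta(x,a)=\frac{l(\langle V_a,\theta x\rangle)}{p(a\mid x)}. \tag{2.2}$$
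Here $V_1,\dots,V_K$ are the unit vertices of a centered regular simplex in $\mathbb R^{K-1}$. The parameter $\theta$ is a $(K-1)\times d$ matrix, and $l(u)=\{1+e^{-b(u-u_0)}\}^{-1}$ with fixed $b>0$ and $u_0$.

For the first weight, $S_M$ is the survival function under the rule $\mathcal D$, given the usual causal assumptions. The second weight gives the smoothed objective, and $\theta$ recommends the treatment $\arg\max_a\langle V_a,\theta x\rangle$.

Throughout, we assume the following for some $c_0>0$.

- The sequence $(Z_s)$ is a homogeneous Markov chain. Its initial density $f_0(z)$ and transition density $f(z,z')$, relative to a probability measure $\mu$, lie in $[c_0,1/c_0]$.
- The set $\mathcal Z_+=\{\xi>0\}$ has $\mu(\mathcal Z_+)\ge c_0$, and $c_0\le\xi\le1/c_0$ on it.
- The censoring satisfies $G_M\ge c_0$.

The chain, the weight, $c_0$ and $B>0$ do not depend on $M$. Treatments are allowed to affect later covariates. We write $\ell=\log\xi$ on $\mathcal Z_+$, and set $W_s^\zeta=0$ whenever $W_s=0$.

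## 3 Weighted Kaplan–Meier method with many stages

### 3.1 The freezing time

For complex $\zeta$, define a compact operator on $L^2(\mathcal Z_+,\mu)$ by
$$\mathcal L_\zeta g(z)=\int_{\mathcal Z_+}f(z,z')\,\xi(z')^\zeta g(z')\,\mu(dz').$$
For real $\alpha$ its kernel is positive. By Jentzsch's theorem, its spectral radius $e^{\phi(\alpha)}$ is a simple eigenvalue, all other eigenvalues have smaller modulus, and the left and right eigenfunctions are positive. Let $\eta_\alpha$ be the left eigenmeasure, normalized to be a probability. For independent, identically distributed stages,
$$\phi(\alpha)=\log E\{\xi(Z_1)^\alpha\},\qquad \eta_\alpha(dz)\propto\xi(z)^\alpha P(Z_1\in dz).$$

Define
$$I(\alpha)=\alpha\phi'(\alpha)-\phi(\alpha),\qquad \kappa=I(1),\qquad \tau=\rho/\kappa,$$
with $\tau=\infty$ if $\kappa=0$. The number $\kappa$ is the Kullback–Leibler divergence per stage between the weighted and unweighted path laws. We call $\tau$ the *freezing time*. It corresponds to about $(\log n)/\kappa$ stages.

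We have $I(0)\ge0$ and $I'(\alpha)=\alpha\phi''(\alpha)\ge0$ for $\alpha\ge0$. When $I(0)<\rho$, put
$$\alpha(t)=\max\{\alpha\in(0,1]:tI(\alpha)\le\rho\},\qquad 0\le t\le1.$$
Thus $\alpha(t)=1$ up to time $\tau$, and $\alpha(t)<1$ afterwards.

### 3.2 The limiting survival curve

Suppose that $h_s=h(s/M,Z_s)$. Define
$$S(t)=\exp\Big\{-\int_0^t\!\!\int h(u,z)\,\eta_1(dz)\,du\Big\},\qquad \lambda(t)=\int h(t,z)\,\eta_{\alpha(t)}(dz).$$
Let $\mathcal N$ be a Poisson process of points $(u,v)\in(\tau,1]\times(0,1)$ with intensity
$$\lambda(u)\,\frac{\sin\{\pi\alpha(u)\}}{\pi}\,v^{-1-\alpha(u)}(1-v)^{\alpha(u)-1}\,du\,dv. \tag{3.1}$$
The limiting curve is
$$S^\circ(t)=S(t\wedge\tau)\prod_{(u,v)\in\mathcal N,\ u\le t}(1-v).$$

Its logarithm has independent increments, so it is neutral to the right in the sense of Doksum (1974). At each time, (3.1) is the stable-beta intensity of Teh and Görür (2009) with concentration zero. Both objects were introduced as priors. Here they describe a sampling distribution.

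## 4 Theory

We call two weights *unrelated* if there are no constants $c,a>0$ with $\xi'=c\,\xi^a$ almost everywhere. A subscript $\theta$ marks a quantity computed from $\xi_\theta$.

**Condition 1.** The hazard is $h_s=h(s/M,Z_s)$, where $t\mapsto h(t,\cdot)$ is continuous on $[0,1]$ in the supremum norm.

**Condition 2.** There is no real $u\ne0$ for which $e^{iu\ell}$ is almost everywhere constant on $\mathcal Z_+$. Moreover, $I(0)<\rho$.

**Condition 3.** The covariate is bounded and has an atomless law under $\mu$, and $p(a\mid x)$ is bounded away from zero. The parameter set is $\Theta=\{\theta:\|\theta\|_F\le r\}$ with fixed $r>0$.

The first part of Condition 2 holds whenever $\ell$ has an atomless law. The second part keeps the number of at-risk patients with positive weight exponentially large. It is automatic for smoothed weights, for which $I(0)=0$. Condition 3 allows an intercept, and it makes the bounds of Section 2 hold uniformly over $\Theta$.

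**Theorem 1.** *Under Conditions 1 and 2, $S_M\to S$ uniformly on $[0,1]$, while the finite-dimensional distributions of $\widehat S$ converge to those of $S^\circ$. In particular, for every integer $k\ge1$,*
$$E\{\widehat S(t)^k\}\to\exp\Big\{-\int_0^t\lambda(u)\prod_{j=1}^{k-1}\Big(1+\frac{\alpha(u)}j\Big)du\Big\}. \tag{4.1}$$
*For finitely many pairwise unrelated weights satisfying Condition 2, the estimators computed from the same sample converge jointly, and their limits are independent.*

Theorem 1 shows two failures after time $\tau$. The estimator stays random, since
$$\frac{E\{S^\circ(t)^2\}}{\{ES^\circ(t)\}^2}=\exp\int_\tau^t\lambda(u)\{1-\alpha(u)\}\,du .$$
Confounding also returns, although the propensities are known. For indicator weights and independent stages, $\eta_\alpha$ gives the covariates a law proportional to $p\{\mathcal D(x)\mid x\}^{1-\alpha}P(X_1\in dx)$. This is full adjustment when $\alpha=1$, and it approaches no adjustment as $\alpha\downarrow0$.

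**Theorem 2.** *Fix the chain, the weight and the censoring laws as in Section 2. For every $t\in(0,1]$,*
$$\inf_{\widetilde S}\ \sup_{(h_s)}\ E\big|\widetilde S-S_M(t)\big|\ \to\ \tfrac12\big\{1-e^{-B(t-\tau)_+}\big\}.$$
*The infimum is over all estimators. The supremum is over all history-dependent hazards with values in $[0,B]$.*

Thus the freezing time cannot be improved without restricting the hazards. The proof adapts the unseen-event argument of Chatterjee and Diaconis (2018). Theorem 2 also covers indicator weights under uniform randomization, where $\kappa=\log K$.

We next consider the search, with the same $\theta$ at all stages and target time one.

**Theorem 3.** *Assume Conditions 1 and 3. Let $J$ be a continuous penalty on $\Theta$, and put*
$$\Psi(\theta)=S_\theta(1\wedge\tau_\theta)\,e^{-J(\theta)}.$$
*For every nonempty relatively open set $O\subset\Theta$,*
$$\sup_{\theta\in O}\widehat S_\theta(1)e^{-J(\theta)}\to\sup_{\theta\in O}\Psi(\theta)\quad\text{in probability}.$$
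*Consequently, if $\widehat\theta$ maximizes $\widehat S_\theta(1)e^{-J(\theta)}$ over $\Theta$, its distance from $\arg\max_\Theta\Psi$ tends to zero in probability.*

The criterion $\Psi$ ignores all deaths after $\tau_\theta$. The reason is the independence in Theorem 1. Arbitrarily close regimes are dominated by different patients, and the search finds a regime whose dominant patients happen to survive. It therefore favors regimes that freeze early, which are those far from observed practice.

## 5 Implementation with stage-specific rules

Xue et al. (2022) fit a separate rule at each stage. We now let $\boldsymbol\theta=(\theta_1,\dots,\theta_M)\in\Theta^M$ and $W_s=\prod_{j\le s}\xi_{\theta_j}(Z_j)$. In this section the $Z_j$ are independent and identically distributed, and the hazards may depend on the whole history.

The following modification uses truncated importance weights (Ionides, 2008).

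> **Capped KM objective**
>
> 1. Compute $\widehat\nu(\theta)=n^{-1}\sum_i\xi_\theta(Z_{i1})$.
> 2. Replace $W_{is}$ by $\min\{W_{is}/\prod_{j\le s}\widehat\nu(\theta_j),\ n/M^6\}$.
> 3. Evaluate (2.1) at $t=1$ with these weights.

We call an estimator $\widetilde S_{\boldsymbol\theta}$ *uniformly consistent* if
$$\sup_{(h_s)}E\sup_{\boldsymbol\theta\in\Theta^M}\big|\widetilde S_{\boldsymbol\theta}-S_{M,\boldsymbol\theta}(1)\big|\to0 .$$
This property ensures that a maximizer of $\widetilde S_{\boldsymbol\theta}$ asymptotically maximizes the population objective.

Put $\bar\xi_\theta=\xi_\theta/E\xi_\theta(Z_1)$ and $\xi^*(z)=\max_{\theta\in\Theta}\bar\xi_\theta(z)$. Define
$$\kappa^*=\max_{\theta\in\Theta}\kappa_\theta,\qquad \Lambda(q)=\log E\{\xi^*(Z_1)^q\},\qquad \gamma=\inf_{q>1}\frac{\Lambda(q)}{q-1}.$$

**Theorem 4.** *Assume Condition 3 and independent, identically distributed stages. Then $0<\kappa^*<\gamma<\infty$, and the following hold.*

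*(a) The capped objective is uniformly consistent if $\rho>\kappa^*$. No estimator is uniformly consistent if $\rho<\kappa^*$.*

*(b) The original objective $\widehat S_{\boldsymbol\theta}(1)$ is uniformly consistent if $\rho>\gamma$, and is not if $\rho<\gamma$.*

*(c) If $\kappa^*\le\rho<\gamma$, there are $t_0\in(0,1)$ and $c>0$ with the following property. Suppose that the hazard vanishes up to stage $m=\lceil t_0M\rceil$. With probability tending to one, there exist $\theta_1,\dots,\theta_m\in\Theta$ such that*
$$\widehat S_{\boldsymbol\theta}(1)\ge1-e^{-cM}\qquad\text{for all }\theta_{m+1},\dots,\theta_M\in\Theta .$$

In part (c), the early rules are fitted to a single surviving patient. Every choice of the later rules is then a near-maximizer, whatever its effect on survival. Self-normalization does not prevent this form of overfitting.

## 6 Examples

**Example 1: the search selects a worst regime.** Fix any $\rho>0$, $K\ge2$, radius $r$, logistic function $l$, and hazards $0<\lambda_0<\lambda_1$. Take $J=0$ and a parameter common to all stages.

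Let the $X_s$ be independent and uniform on $[1,2]$. Independently at each stage, assign each treatment $a\ne1$ with probability $\delta\le1/K$, and treatment 1 otherwise. The hazard is $\lambda_0$ under treatment 1 and $\lambda_1$ under any other treatment.

Put $u_a=\langle V_a,\theta\rangle$, $\bar l(u)=El(uX_1)$ and $\beta_\theta=\bar l(u_1)/\sum_a\bar l(u_a)$. The population objective is
$$S_{M,\theta}(1)=\Big\{1-\frac{\lambda_0\beta_\theta+\lambda_1(1-\beta_\theta)}M\Big\}^M ,$$
so for $M>\lambda_1$ its maximizers are those of $\beta_\theta$.

Every such maximizer has $u_1>u_a$ for all $a\ne1$. If $u_a>u_1$, the reflection that exchanges $V_1$ and $V_a$ increases $\beta_\theta$. If $u_a=u_1$, add $\epsilon(V_1-V_a)$ to $\theta$ and project onto $\Theta$. This direction is orthogonal to $\theta$, so the projection moves the point by $O(\epsilon^2)$. The numerator of $\beta_\theta$ gains a term of order $\epsilon$, while the denominator changes by $O(\epsilon^2)$. Hence the population maximizer is exactly the optimal regime.

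Uniformly over $\Theta$, $\beta_\theta$ is bounded away from zero and one, and
$$\kappa_\theta=(1-\beta_\theta)\log(1/\delta)+O(1)\qquad(\delta\downarrow0).$$
For small $\delta$, every $\tau_\theta$ is therefore less than one, and
$$-\log(1/\delta)\,\log\Psi(\theta)\to\rho\Big(\lambda_1+\frac{\lambda_0\beta_\theta}{1-\beta_\theta}\Big)\quad\text{uniformly over }\Theta .$$
The limit is strictly increasing in $\beta_\theta$, and $\beta_{-rV_1}<1/K$. So for a sufficiently small fixed $\delta$, every maximizer of $\Psi$ lies in the open set $\{\beta_\theta<1/K\}$. On that set, $u_1<\max_au_a$.

By Theorem 3, with probability tending to one the fitted regime never gives treatment 1. Its survival probability tends to $e^{-\lambda_1}$, the worst possible value. The regret tends to $e^{-\lambda_0}-e^{-\lambda_1}$, which can be arbitrarily close to one.

**Example 2: the gain from capping is unbounded.** In Section 5, take $p(a\mid x)=1/K$ and put $c_l=l'(0)/l(0)$. Since $\sum_aV_a=0$, as $r\downarrow0$,
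$$\log\bar\xi_\theta(x,a)=c_l\langle V_a,\theta x\rangle+O(r^2).$$
Thus $\kappa^*\le\max_\theta\operatorname{Var}(\bar\xi_\theta)=O(r^2)$. Since $\xi^*\ge\bar\xi_0=1$, Jensen's inequality gives
$$\gamma\ge E\log\xi^*=c_l\,r\,E\|X_1\|+O(r^2).$$
The capped objective supports $\gamma/\kappa^*$ times as many stages as the original one, and this factor is at least of order $1/r$.

## 7 Discussion

In the model studied here, the weighted KM estimator evaluates a fixed rule for about $(\log n)/\kappa$ stages. This is optimal when hazards are unrestricted. The search is less reliable than the evaluation. It can prefer regimes that the data cannot evaluate, and with stage-specific rules its objective loses uniform consistency strictly before the optimal threshold.

Several cases remain open. Theorem 1 excludes lattice log-weights. The bounds on the transition density exclude covariates that remain fixed throughout follow-up. We have not treated estimated propensities, rules that use the whole history, or a surrogate that changes with $n$. Finally, the lower bounds for all estimators use history-dependent hazards, so they do not restrict methods that exploit Condition 1.

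## Supplementary material

The letters $c$ and $C$ denote positive constants that may change from line to line. Write $L_s=\log W_s$ and $\Pi_s=\prod_{j<s}(1-h_j/M)$. Then $E(R_s\mid Z_1,\dots,Z_M)=G_s\Pi_s$.

### S.1 The tilted chain

Let $\omega_\alpha$ be the positive right eigenfunction of $\mathcal L_\alpha$. Let $P_\alpha$ be the law of the stationary chain on $\mathcal Z_+$ with transition density
$$\tilde f_\alpha(z,z')=e^{-\phi(\alpha)}f(z,z')\,\xi(z')^\alpha\,\omega_\alpha(z')/\omega_\alpha(z).$$
The following facts are standard. Part (c) uses the spectral method of Guivarc'h and Hardy (1988).

**Lemma 1.** *Let $\alpha\in[0,2]$. The constants in (a) and (b) depend only on $c_0$.*

*(a) For nonnegative $H=H(Z_1,\dots,Z_s)$ and functions with $|g|,|g_j|\le1$,*
$$C^{-1}E_\alpha H\le e^{-s\phi(\alpha)}E(W_s^\alpha H)\le CE_\alpha H, \tag{S.1}$$
$$\operatorname{Var}_\alpha\sum_{j\le s}g_j(Z_j,Z_{j+1})\le Cs, \tag{S.2}$$
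$$e^{-s\phi(\alpha)}E\{W_s^\alpha g(Z_s)\}=k_\alpha\,\eta_\alpha(g)+O(e^{-cs}), \tag{S.3}$$
*where $C^{-1}\le k_\alpha\le C$.*

*(b) We have $\phi'(\alpha)=E_\alpha\ell(Z_1)$ and $0\le\phi''(\alpha)\le C$. Moreover, $\phi''(\alpha)>0$ unless $\ell$ is almost everywhere constant.*

*(c) Assume Condition 2, and let $y_s=s\phi'(\alpha)+o(\sqrt s)$. For bounded $g$ and continuous $F$ with $|F(x)|\le Ce^{-c|x|}$,*
$$\sqrt{2\pi s\phi''(\alpha)}\;e^{-s\phi(\alpha)}E\{W_s^\alpha F(L_s-y_s)g(Z_s)\}\to k_\alpha\,\eta_\alpha(g)\int F .$$

*Proof.* (a) The eigenvalue equation gives $\omega_\alpha(z)/\omega_\alpha(z')\le c_0^{-2}$. Thus $\tilde f_\alpha$ and its stationary density are bounded above and below. Doeblin's condition gives geometric convergence in total variation and summable covariances, which proves (S.2).

On $\mathcal Z_+^s$, the measure $W_s^\alpha\,dP$ has density
$$e^{(s-1)\phi(\alpha)}f_0(z_1)\xi(z_1)^\alpha\,\frac{\omega_\alpha(z_1)}{\omega_\alpha(z_s)}\prod_{j=2}^s\tilde f_\alpha(z_{j-1},z_j).$$
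This proves (S.1). It also proves (S.3), because the stationary law is proportional to $\omega_\alpha\eta_\alpha$.

(b) The family $\mathcal L_\zeta$ is analytic. Perturbation theory for a simple isolated eigenvalue (Kato, 1995) gives, uniformly in a complex neighborhood of $\alpha$,
$$E\{W_s^\zeta g(Z_s)\}=e^{s\phi(\zeta)}\{k(\zeta,g)+O(e^{-cs})\}, \tag{S.4}$$
with $\phi$ and $k(\cdot,g)$ analytic. Take $g=1$ and differentiate the logarithm. Under the probability proportional to $W_s^\alpha\,dP$, the variable $L_s$ has mean $s\phi'(\alpha)+O(1)$ and variance $s\phi''(\alpha)+O(1)$. Comparison with (S.1) and (S.2) gives the formula for $\phi'$ and the bounds on $\phi''$.

Under the same probability, condition on the even-indexed states. The odd-indexed states are then independent, with densities bounded below on $\mathcal Z_+$. If $\ell$ is not constant, the variance of $L_s$ therefore grows linearly.

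(c) We first show that $\mathcal L_{\alpha+iu}$ has spectral radius less than $e^{\phi(\alpha)}$ for $u\ne0$. Otherwise, by compactness, it has an eigenfunction $v$ with
$$e^{\phi(\alpha)}|v|\le|\mathcal L_{\alpha+iu}v|\le\mathcal L_\alpha|v|.$$
Integration against $\eta_\alpha$ forces equality. Hence $|v|>0$, and $e^{iu\ell}v$ has constant argument. Then $\mathcal L_{\alpha+iu}v$ has constant argument, and so does $v$. This makes $e^{iu\ell}$ constant, contrary to Condition 2. By continuity of the operators, the resulting exponential decay is uniform on compact sets of nonzero $u$.

We may assume $g\ge0$. First let $F$ be continuous and integrable with compactly supported Fourier transform, and apply Fourier inversion. Frequencies away from zero contribute exponentially little. Near zero, use (S.4) and
$$\phi(\alpha+iu)=\phi(\alpha)+iu\phi'(\alpha)-u^2\phi''(\alpha)/2+O(|u|^3).$$
After rescaling $u$ by $\sqrt s$, dominated convergence gives the stated limit. The same calculation bounds the left side uniformly over $s$ and all real $y_s$.

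Convergence for these test functions implies vague convergence of the corresponding measures (Breiman, 1968, Theorem 10.7). The uniform bound, applied to a nonnegative $F$ that exceeds one on $[0,1]$, bounds their mass on every unit interval. These two facts extend the limit to continuous $F$ with exponential decay. ∎

Under Condition 1, put $\bar\Pi_{s,\alpha}=\exp(-M^{-1}\sum_{j<s}E_\alpha h_j)\in[e^{-B},1]$. Since $\log\Pi_s=-M^{-1}\sum_{j<s}h_j+O(1/M)$, inequality (S.2) gives
$$E_\alpha(\Pi_s-\bar\Pi_{s,\alpha})^2\le C/M. \tag{S.5}$$

### S.2 Before the freezing time

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is $c>0$ such that, for large $M$, the following holds with probability at least $1-e^{-cM}$. For all $s\le M$ with $s\kappa\le(1-\epsilon)\rho M$,*
$$\big|\widehat S(s/M)-S_M(s/M)\big|+\Big|\sum_iw_{is}h_{is}-\lambda_{M,s}\Big|+\max_iw_{is}\le e^{-cM}.$$
*Under Condition 1, for all $s\le M$,*
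$$\lambda_{M,s}=\eta_1\{h(s/M,\cdot)\}+O(M^{-1/2}+e^{-cs}),$$
*so that $S_M\to S$ uniformly. The bounds are uniform over weights and hazards with given $c_0$ and $B$.*

*Proof.* Let $\bar W_s=W_s/EW_s$. For $1<q\le2$, Lemma 1(b) gives
$$\phi(q)-q\phi(1)\le(q-1)\kappa+C(q-1)^2. \tag{S.6}$$
Choose $q$ close to one. By (S.1), $n^{1-q}E\bar W_s^q\le e^{-cM}$ for the stated values of $s$.

For independent centered variables, $E|\sum U_i|^q\le2\sum E|U_i|^q$ (von Bahr and Esseen, 1965). Hence the sample means of $\bar W_sR_s$, $\bar W_sD_s$ and $\bar W_sR_sh_s$ differ from their expectations by exponentially small amounts in $L^q$. Also,
$$E\big(\max_i\bar W_{is}/n\big)^q\le n^{1-q}E\bar W_s^q,\qquad E(\bar W_sR_s)\ge c_0(1-B/M)^M.$$
Markov's inequality and a union bound over $s$ control all the ratios. The difference between two products of numbers in $[0,1]$ is at most the sum of the differences between their factors. This proves the first claim.

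For the second claim, write $\lambda_{M,s}=E(W_s\Pi_sh_s)/E(W_s\Pi_s)$. Replace $\Pi_s$ by $\bar\Pi_{s,1}$ using (S.1) and (S.5), and then apply (S.3). ∎

### S.3 After the freezing time

**Lemma 3.** *Assume Conditions 1 and 2. Fix $t\in(\tau,1]$, and put $s=\lceil tM\rceil$ and $\alpha=\alpha(t)$. There are numbers $b_s=s\phi'(\alpha)+o(\sqrt M)$ such that $Y=R_sW_se^{-b_s}$ has the following properties.*

*(a) For continuous $F$ on $[0,\infty)\times[0,B]$ with $|F(y,h)|\le C(y\wedge1)$,*
$$nEF(Y,h_s)\to\int\!\!\int_0^\infty F\{y,h(t,z)\}\,\alpha y^{-1-\alpha}\,dy\,\eta_\alpha(dz).$$

*(b) Let $Y'$ be constructed in the same way, either from the same weight at another time in $(\tau,1]$, or at time $t$ from an unrelated weight that satisfies Condition 2 and has freezing time less than $t$. Then, for every $\epsilon>0$,*
$$nP(Y>\epsilon,\,Y'>\epsilon)\to0 .$$

*Proof.* Define $b_s$ by
$$nG_s\bar\Pi_{s,\alpha}\,k_\alpha\,e^{s\phi(\alpha)-\alpha b_s}=\alpha\sqrt{2\pi s\phi''(\alpha)}. \tag{S.7}$$
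Since $\log n=sI(\alpha)+o(\sqrt M)$, the number $b_s$ has the stated form. Also $ne^{s\phi(\alpha)-\alpha b_s}=O(\sqrt M)$.

(a) Put $\widetilde F(x,h)=e^{-\alpha x}F(e^x,h)$. Since $0<\alpha<1$, we have $|\widetilde F|\le Ce^{-c|x|}$. Moreover,
$$nEF(Y,h_s)=nG_se^{-\alpha b_s}E\{W_s^\alpha\Pi_s\widetilde F(L_s-b_s,h_s)\}.$$

Replace $\Pi_s$ by $\bar\Pi_{s,\alpha}$. On the event that they differ by at most $\delta$, the error is $O(\delta)$ by Lemma 1(c). On its complement, the error is $O(\sqrt M)\cdot O(\delta^{-2}M^{-1})$ by (S.1) and (S.5). The total error therefore vanishes.

Next, $e^{c|x|/2}\widetilde F(x,h)$ is uniformly continuous. Use Bernstein polynomials in $h$ together with Condition 1. For large $M$, the function $\widetilde F\{x,h(s/M,z)\}$ is then within $\delta e^{-c|x|/2}$ of a fixed finite sum $\sum_jF_j(x)h(t,z)^j$, where each $F_j$ is continuous with exponential decay. Apply Lemma 1(c) and (S.7), let $\delta\downarrow0$, and substitute $y=e^x$.

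(b) For any event $\mathcal E$ determined by $Z_1,\dots,Z_s$, inequality (S.1) gives
$$nP(Y>\epsilon,\mathcal E)\le\epsilon^{-\alpha}ne^{-\alpha b_s}E(W_s^\alpha\mathbf 1_{\mathcal E})\le C_\epsilon\sqrt M\,P_\alpha(\mathcal E). \tag{S.8}$$

Consider first the same weight at another time $t'$. By symmetry assume $t'<t$, and put $s'=\lceil t'M\rceil$ and $\alpha'=\alpha(t')>\alpha$. The event $Y'>\epsilon$ implies $L_{s'}\ge s'\phi'(\alpha')-o(M)$. Under $P_\alpha$, the mean of $L_{s'}$ is $s'\phi'(\alpha)$, and $\phi'(\alpha)<\phi'(\alpha')$. By (S.2) and Chebyshev's inequality, the implied event has $P_\alpha$-probability $O(1/M)$. Now (S.8) applies.

Consider next an unrelated weight $\xi'$, with tilted law $P'_{\alpha'}$. The laws of $(Z_1,Z_2)$ under $P_\alpha$ and $P'_{\alpha'}$ differ. If they did not, the two weights would have the same support and, for almost all $(z,z')$ in it,
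$$\frac{\xi(z')^\alpha\,\omega_\alpha(z')}{\xi'(z')^{\alpha'}\omega'_{\alpha'}(z')}=c\,\frac{\omega_\alpha(z)}{\omega'_{\alpha'}(z)} .$$
Both sides would be constant, and the weights would be related.

Choose a set of pairs to which the two laws give different probabilities. Let $\mathcal E$ be the event that its frequency among $(Z_j,Z_{j+1})$, $j<s$, is closer to its probability under $P'_{\alpha'}$. By (S.2), $P_\alpha(\mathcal E)$ and $P'_{\alpha'}(\mathcal E^c)$ are $O(1/M)$. Apply (S.8) to $Y$ on $\mathcal E$ and to $Y'$ on $\mathcal E^c$. ∎

### S.4 Proof of Theorem 1

Lemma 2 gives $S_M\to S$. For integers $k\ge1$, put
$$\Phi_s(k)=\sum_ih_{is}\{1-(1-w_{is})^k\}\in[0,kB],\qquad \psi_k(t)=\lambda(t)\prod_{j=1}^{k-1}\Big(1+\frac{\alpha(t)}j\Big).$$
Set $\Phi_s(0)=\psi_0=0$.

If $U\sim\mathrm{Beta}(1-\alpha,\alpha)$, then
$$E\,\frac{1-(1-U)^k}{U}=\sum_{j=0}^{k-1}\frac{\alpha(\alpha+1)\cdots(\alpha+j-1)}{j!}=\prod_{j=1}^{k-1}\Big(1+\frac\alpha j\Big). \tag{S.9}$$
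The intensity (3.1) is $\lambda(u)/v$ times the density of this beta law with $\alpha=\alpha(u)$.

*Step 1: one time.* Let $s=\lceil tM\rceil$. For $0<t<\tau$, Lemma 2 gives $\Phi_s(k)\to k\lambda(t)=\psi_k(t)$ in probability.

For $t>\tau$, consider the vector
$$\Sigma=\Big(\sum_iY_i,\ \sum_ih_{is}Y_i,\ \dots,\ \sum_ih_{is}Y_i^k\Big).$$
Its Laplace transform is $\{1-EF(Y,h_s)\}^n$, where $F(y,h)=1-\exp(-v_0y-h\sum_{j=1}^kv_jy^j)$. By Lemma 3(a), $\Sigma$ converges in law to the corresponding sums over a Poisson process of points $(y,z)$ with intensity $\alpha y^{-1-\alpha}dy\,\eta_\alpha(dz)$.

The limit of $\sum_iY_i$ has Laplace transform $\exp\{-\Gamma(1-\alpha)v^\alpha\}$, so it is positive and finite almost surely. By the binomial expansion, $\Phi_s(k)$ is a continuous function of $\Sigma$ wherever the first coordinate is positive. Hence $\Phi_s(k)$ converges in law.

Use $x^{-j}=\Gamma(j)^{-1}\int_0^\infty v^{j-1}e^{-vx}dv$ and the Mecke formula for the Poisson process. Since $\sum_ih_{is}w_{is}^j$ is bounded,
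$$E\sum_ih_{is}w_{is}^j\to\lambda(t)\,\frac{\alpha\Gamma(j-\alpha)}{\Gamma(j)}\int_0^\infty v^{\alpha-1}e^{-\Gamma(1-\alpha)v^\alpha}dv=\frac{\lambda(t)\,\Gamma(j-\alpha)}{\Gamma(j)\Gamma(1-\alpha)} .$$
The last expression is $\lambda(t)EU^{j-1}$. By (S.9), $E\Phi_s(k)\to\psi_k(t)$.

*Step 2: averaging over time.* Take distinct $t,t'>\tau$, and let $F$ and $F'$ be the variables in the two Laplace transforms. The joint transform is $\{1-EF-EF'+E(FF')\}^n$. We have
$$FF'\le\mathbf 1(Y>\epsilon,Y'>\epsilon)+C\epsilon(F+F').$$
Lemma 3 therefore gives $nE(FF')\to0$, and the two vectors are asymptotically independent.

It follows that $\operatorname{Cov}\{\Phi_{\lceil tM\rceil}(k),\Phi_{\lceil t'M\rceil}(k)\}\to0$. The same is true when either time is below $\tau$, by Step 1. Dominated convergence, applied to the mean and to the variance, gives
$$\frac1M\sum_{t_1M<s\le t_2M}\Phi_s(k)\to\int_{t_1}^{t_2}\psi_k(t)\,dt\quad\text{in }L^2. \tag{S.10}$$

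*Step 3: unrelated weights.* Let $w_{is}$ and $w'_{is}$ come from unrelated weights. Fix $t>0$ different from both freezing times, and put $s=\lceil tM\rceil$. We claim that $\sum_iw_{is}w'_{is}\to0$ in probability.

If $t$ is below either freezing time, the claim follows from Lemma 2. Otherwise Lemma 3(b) shows that, with probability tending to one,
$$\sum_iY_iY_i'\le\epsilon\Big(\sum_iY_i+\sum_iY_i'\Big).$$
Both sums have positive limits in law, and $\epsilon$ is arbitrary, so the claim follows. By bounded convergence,
$$\frac1M\sum_{s\le M}\sum_iw_{is}w'_{is}\to0\quad\text{in }L^1. \tag{S.11}$$

*Step 4: joint moments.* Index the weights by $a$. Any monomial in finitely many values of their KM curves has the form $\prod_{s\le M}\chi_s$, where
$$\chi_s=\prod_a\Big(1-\sum_iw^a_{is}D_{is}\Big)^{k_a(s/M)}$$
and the $k_a$ are step functions with nonnegative integer values.

Let $\mathcal G_s$ be generated by all paths, all censoring stages, and all deaths before stage $s$. Given $\mathcal G_s$, the patients at risk die independently with probabilities $h_{is}/M$.

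For each $a$, draw $k_a=k_a(s/M)$ patients independently with probabilities $w^a_{is}$, drawing none if all these weights vanish. Let $\mathcal I$ be the set of distinct patients drawn. Given the data, $\chi_s$ is the probability that no member of $\mathcal I$ dies at stage $s$. Since $|\mathcal I|$ is bounded,
$$E(\chi_s\mid\mathcal G_s)=E\Big\{\prod_{i\in\mathcal I}\Big(1-\frac{h_{is}}M\Big)\,\Big|\,\mathcal G_s\Big\}=1-\frac1M\sum_ih_{is}\Big\{1-\prod_a(1-w^a_{is})^{k_a}\Big\}+O(M^{-2}).$$

The sum over $i$ differs from $\sum_a\Phi^a_s(k_a)$ by at most $C\sum_{a\ne a'}\sum_iw^a_{is}w^{a'}_{is}$. By (S.10) and (S.11),
$$\prod_{s\le M}E(\chi_s\mid\mathcal G_s)\to\exp\Big\{-\sum_a\int_0^1\psi^a_{k_a(u)}(u)\,du\Big\}\quad\text{in probability}. \tag{S.12}$$

The variable $\prod_s\{\chi_s/E(\chi_s\mid\mathcal G_s)\}$ has mean one, by successive conditioning. It is uniformly bounded, because $\chi_s\le1$ and $E(\chi_s\mid\mathcal G_s)\ge1-C/M$. Hence $E\prod_s\chi_s$ converges to the right side of (S.12).

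By the exponential formula for Poisson processes and (S.9), that limit is the corresponding moment of independent curves $S^\circ$. Laws on a finite-dimensional unit cube are determined by their moments. This proves the theorem. ∎

### S.5 Proof of Theorem 2

For the upper bound, fix $0<t'<t\wedge\tau$. By Lemma 2, $\widehat S(t')-S_M(t')\to0$ in $L^1$, uniformly over hazards. Also,
$$e^{-B(t-t')}-o(1)\le S_M(t)/S_M(t')\le1.$$
The estimator $\widehat S(t')\{1+e^{-B(t-t')}\}/2$ thus has worst-case risk at most $\{1-e^{-B(t-t')}\}/2+o(1)$. Let $t'\uparrow t\wedge\tau$.

For the lower bound, suppose $\tau<t'<t$. Choose $0<\epsilon<t'\kappa-\rho$, and put
$$m=\lceil t'M\rceil,\qquad \mathcal E=\{W_m>ne^{\epsilon M}EW_m\}.$$
Markov's inequality gives $nP(\mathcal E)\le e^{-\epsilon M}$. Under $P_1$, the variable $L_m-\log EW_m$ has mean $m\kappa+O(1)$ and variance $O(M)$. Hence $P_1(\mathcal E^c)=O(1/M)$.

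Compare the hazards $h_s=0$ and $h_s=B\,\mathbf 1_{\mathcal E}\mathbf 1(s>m)$. The two samples can be coupled to agree unless some patient's path lies in $\mathcal E$. Their total variation distance therefore tends to zero.

Under the first hazard, $S_M(t)=1$. Under the second, (S.1) gives $\lambda_{M,s}=B-O(1/M)$ for $s>m$, so $S_M(t)\to e^{-B(t-t')}$. By the triangle inequality on the coupling event, every estimator has risk at least $\{1-e^{-B(t-t')}\}/2-o(1)$ under one of the two hazards. Let $t'\downarrow\tau$. ∎

### S.6 Proof of Theorem 3

**Lemma 4.** *Under Condition 3, every nonempty relatively open subset of $\Theta$ contains infinitely many parameters whose weights satisfy Condition 2 and are pairwise unrelated.*

*Proof.* The equality $V_ax^\top=V_{a'}x'^\top$ implies $x=\pm x'$, which has probability zero under $\mu\otimes\mu$. For every other pair $(z,z')$, the analytic function $\theta\mapsto\ell_\theta(z)-\ell_\theta(z')$ has nonzero gradient at zero. Its zero set is therefore Lebesgue null. By Fubini's theorem, $\ell_\theta$ has an atomless law for almost every $\theta$, and then Condition 2 holds. The same argument shows that $\langle V_A,\theta X\rangle$ has an atomless law for almost every $\theta$.

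Fix $\theta'$. The squared $L^2(\mu)$ distance from $\ell_\theta$ to $\operatorname{span}(1,\ell_{\theta'})$ is real analytic in $\theta$, because $X$ is bounded. Suppose that it vanishes identically. Choose $\theta$ for which $u=\langle V_A,\theta X\rangle$ is atomless, and differentiate $\ell_{v\theta}$ repeatedly at $v=0$. Since $\log l$ is not a polynomial, infinitely many powers of $u$ lie in this span. They are linearly independent, which is a contradiction.

Thus the parameters related to $\theta'$ form a null set. The required parameters can be chosen successively. ∎

Perturbation theory shows that $\kappa_\theta$ and $\eta_{1,\theta}$ are continuous in $\theta$, the latter in total variation. Since $1\wedge\tau_\theta=\rho/(\rho\vee\kappa_\theta)$, the function $\Psi$ is continuous.

*Upper bound.* Take an $M^{-3}$-net of $\Theta$ of polynomial size in $M$. The log-weights are uniformly Lipschitz in $\theta$. Moving to a nearest net point therefore changes each $W_{is}$ by a factor $1+O(M^{-2})$, and changes $\widehat S_\theta(1)$ by $O(1/M)$.

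Put $t_\theta=1\wedge(1-\epsilon)\tau_\theta$. Lemma 2 and a union bound give, uniformly over the net,
$$\widehat S_\theta(1)\le\widehat S_\theta(t_\theta)=S_\theta(t_\theta)+o_P(1)\le e^{B\epsilon}S_\theta(1\wedge\tau_\theta)+o_P(1).$$
Since $\epsilon$ is arbitrary, continuity gives $\widehat S_\theta(1)e^{-J(\theta)}\le\Psi(\theta)+o_P(1)$ uniformly over $\Theta$.

*Lower bound.* Fix $\epsilon\in(0,1)$. We claim that, uniformly over parameters satisfying Condition 2,
$$P\{S^\circ_\theta(1)>(1-\epsilon)S_\theta(1\wedge\tau_\theta)\}\ge c_\epsilon>0. \tag{S.13}$$
Only the case $\tau=\tau_\theta<1$ needs proof. For $\tau<u\le1$, Lemma 1(b) gives
$$\rho(u-\tau)\le\rho/\tau-\rho/u=I(1)-I\{\alpha(u)\}\le C\{1-\alpha(u)\}.$$
For $\delta\le1/2$, the $\mathrm{Beta}(1-\alpha,\alpha)$ law gives mass at most $2\delta^{1-\alpha}$ to $(0,\delta]$. So the sum of the marks $v\le\delta$ of $\mathcal N$ has expectation at most
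$$2B\int_0^1\delta^{cu}\,du\le C/\log(1/\delta).$$

Choose $\delta$ to make this at most $\epsilon/2$. The sum is then less than $\epsilon$ with probability at least $1/2$. Independently, there is no mark above $\delta$ with probability at least $e^{-B/\delta}$. The inequality $\prod(1-v)\ge1-\sum v$ proves (S.13).

By Lemma 4, choose $N$ pairwise unrelated parameters satisfying Condition 2 in the set $\{\theta\in O:\Psi(\theta)>(1-\epsilon)\sup_O\Psi\}$. Theorem 1 and (S.13) give
$$\liminf_MP\Big\{\sup_O\widehat S_\theta(1)e^{-J(\theta)}>(1-\epsilon)^2\sup_O\Psi\Big\}\ge1-(1-c_\epsilon)^N .$$
Let $N\to\infty$ and then $\epsilon\downarrow0$. This proves the convergence of the suprema.

Finally, apply this convergence to $\Theta$ and to the set of points at distance greater than $\epsilon$ from $\arg\max\Psi$. If the latter set is nonempty, the supremum of $\Psi$ over it is strictly smaller than $\max\Psi$. The assertion about $\widehat\theta$ follows. ∎

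### S.7 Proof of Theorem 4

*The constants.* By Lemma 4, the functions $\bar\xi_\theta$ are not all equal. Hence $\kappa^*>0$ and $\Lambda(1)>0$.

Let $\theta^*$ attain $\kappa^*$, and put $\Lambda_0(q)=\log E\bar\xi_{\theta^*}^q$. This function is strictly convex, with $\Lambda_0(1)=0$ and $\Lambda_0'(1)=\kappa^*$. Since $\Lambda\ge\Lambda_0$ on $[0,\infty)$ and $\Lambda(1)>0$,
$$\Lambda(q)>(q-1)\kappa^*\qquad\text{for all }q\ge0. \tag{S.14}$$
The ratio $\Lambda(q)/(q-1)$ diverges as $q\downarrow1$. For $q>1$ it is at least $\Lambda_0(q)/(q-1)$, which is increasing and exceeds $\kappa^*$. Hence $\kappa^*<\gamma\le\Lambda(2)<\infty$.

*Part (a).* If $\rho<\kappa^*$, apply Theorem 2 to $\xi_{\theta^*}$ with $t=1$.

Suppose $\rho>\kappa^*$. The class $\{\xi_\theta\}$ is bounded and Lipschitz in a parameter of fixed dimension, so $\sup_\theta|\widehat\nu(\theta)-E\xi_\theta|=O_P(n^{-1/2})$. Using the exact means changes every capped weight by a factor $1+O_P(Mn^{-1/2})$, and changes the objective by $o_P(1)$. We may therefore use the weights $\bar W_s\wedge\bar b$, where
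$$\bar W_s=\prod_{j\le s}\bar\xi_{\theta_j}(Z_j),\qquad \bar b=n/M^6 .$$

By independence and (S.6), for $q>1$ close to one,
$$E(\bar W_s-\bar b)_+\le\bar b^{\,1-q}E\bar W_s^q\le e^{-cM}$$
uniformly in $s$ and $\boldsymbol\theta$.

The variables $(\bar W_s\wedge\bar b)R_s$ and $(\bar W_s\wedge\bar b)D_s$ lie in $[0,\bar b]$ and have variance at most $\bar b$. By Bernstein's inequality, each sample mean is within $M^{-2}$ of its expectation, except with probability at most $2e^{-M^2/3}$.

Take the product of $M$ copies of an $M^{-3}$-net of $\Theta$. It has $e^{O(M\log M)}$ points, so these bounds hold at all its points and all stages with probability tending to one. The expected denominators are bounded below. Hence each KM factor is within $O(M^{-2})$ of its population value.

Moving off the net changes every sample and population factor by $O(M^{-2})$. The products therefore differ by $O(1/M)$, uniformly in $\boldsymbol\theta$. None of the bounds depends on the hazards, so (a) follows.

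*Part (c).* The function $(q-1)\rho-\Lambda(q)$ is continuous. It is negative on $[0,1]$ by (S.14), and it is at most $-(q-1)(\gamma-\rho)$ for $q>1$. So there is $x>\rho$ with
$$\Lambda^*(x):=\sup_{q\ge0}\{qx-\Lambda(q)\}<\rho .$$
Let $H=\sup_{\theta,z}|\log\bar\xi_\theta(z)|$. Choose $t_0\in(0,1)$ with $t_0x-2H(1-t_0)>\rho$.

Call a patient *special* if the patient survives uncensored through stage $M$ and $\prod_{j\le m}\xi^*(Z_j)\ge e^{mx}$. By Cramér's theorem, the last event has probability $\exp\{-m\Lambda^*(x)+o(M)\}$. Given the path, the probability of surviving uncensored is bounded below. Since $\Lambda^*(x)<\rho$, a special patient exists with probability tending to one.

Let $i^*$ be the first special patient. For $j\le m$, choose $\theta_j$ measurably to maximize $\bar\xi_\theta(Z_{i^*j})$. Then $\bar W_{i^*m}\ge e^{mx}$.

Fix $i$. When $i^*$ exists and differs from $i$, it is also the first special patient in the sample with $i$ removed. The parameters selected from that reduced sample are independent of patient $i$. Hence
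$$E\{\bar W_{im}\mathbf 1(i^*\text{ exists},\ i^*\ne i)\}\le1 .$$
By Markov's inequality, $\sum_{i\ne i^*}\bar W_{im}\le nM$ with probability tending to one.

On this event, for every choice of the later parameters and every $s>m$,
$$\sum_{i\ne i^*}w_{is}\le nM\exp\{-mx+2H(M-m)\}\le e^{-cM}.$$
Nobody dies up to stage $m$, and patient $i^*$ survives through stage $M$. Thus $\widehat S_{\boldsymbol\theta}(1)\ge1-Me^{-cM}$, which proves (c) after decreasing $c$.

*Part (b).* If $\rho>\gamma$, choose $q>1$ with $\Lambda(q)<(q-1)\rho$. Since $\Lambda(q)>0$,
$$P\Big\{\max_{i\le n,\ s\le M}\prod_{j\le s}\xi^*(Z_{ij})>\bar b\Big\}\le nM\,\bar b^{-q}e^{M\Lambda(q)}\to0 .$$
With probability tending to one, the cap is therefore inactive for every $\boldsymbol\theta$. Rescaling all the weights at a stage does not change (2.1), so uniform consistency follows from the proof of (a).

If $\rho<\kappa^*$, part (a) rules out uniform consistency. If $\kappa^*\le\rho<\gamma$, take $h_s=B\,\mathbf 1(s>m)$ in (c). Then $S_{M,\boldsymbol\theta}(1)=(1-B/M)^{M-m}\to e^{-B(1-t_0)}<1$ for all $\boldsymbol\theta$, while $\sup_{\boldsymbol\theta}\widehat S_{\boldsymbol\theta}(1)\to1$ in probability. ∎
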